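# The Cost of Unknown Positions in Trans-Dimensional Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Trans-dimensional diffusion models generate a sequence by reversing deletions, without being told the original positions of the surviving components. We determine what this missing information can cost. For noise-free insertion models, and for every deletion rule in the family of Campbell et al., the worst-case size overhead relative to a position-aware model is exponential in an entropy of the deletion mask. The upper bound is unconditional, and the lower bound assumes exponentially hard one-way functions. For uniform deletion, under a standard lattice assumption, the obstruction already occurs for one explicit Gaussian. No efficiently simulable jump diffusion approximates its time reversal, provided that the noise schedule retains some signal while components are being inserted. For insertion-only models with a separate polynomial-size circuit at each step, every asymptotic maximizer of the evidence lower bound generates samples at total variation distance $1-o(1)$ from this Gaussian, although the same class contains an accurate sampler. Finally, we show that drawing the insertion indices in advance and giving them to the model reduces the overhead to a polynomial for every deletion rule.

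## 1 Introduction

Videos, sentences and trajectories have lengths that a generative model must choose. Campbell et al. [1] proposed to generate length and content together. Their forward process adds noise and deletes components, and their learned backward process denoises and inserts. Related constructions now underlie several variable-length language and multimodal models [2–6].

Deletion has a side effect that masking does not have. A masked sequence shows where its gaps are, whereas a subsequence does not. The exact backward process must therefore average over the possible alignments of its state with the final datapoint. Training objectives avoid this sum by conditioning their targets on a sampled alignment [1–3, 6]. This makes the loss cheap to estimate, but the function that minimizes the loss still contains the sum. If a distribution is easy to model when positions are known, must it also be easy for a trans-dimensional model?

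We answer this question in terms of the deletion rule. For noise-free insertion models, assuming exponentially hard one-way functions, the answer is yes exactly when the deletion mask has logarithmic entropy (Theorem 1 and Corollary 1). The commonly used uniform rule has linear entropy. Under a lattice assumption it fails even for Gaussian data, whose fixed-dimension scores and conditional means are linear. This failure persists in the presence of diffusion noise, under a condition on the schedule (Theorem 2). For insertion-only models it also reaches the samples: optimizing the evidence lower bound (ELBO) within a sufficiently large polynomial size budget forces the model into states that it cannot complete (Theorem 3).

There is an unconditional remedy that leaves the forward process unchanged. The insertion indices are independent of the data, so they can be drawn before generation starts. A model that sees them matches any position-aware model with evaluable conditionals at polynomial overhead, and still decides the length during generation (Proposition 1).

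## 2 Background

**Deletion and insertion.** A datapoint $X\sim p$ is a sequence of $n_0\le N$ components in $\Sigma$, where $\Sigma=\{0,1\}^d$ (tokens) or $\Sigma=\mathbb R$. As in [1], a *deletion rule* is a family of distributions $K(\cdot\mid r)$ on $[r]=\{1,\dots,r\}$. The *uniform rule* is $K(i\mid r)=1/r$. Draw
$$\omega=(I_1,\dots,I_N),\qquad I_r\sim K(\cdot\mid r),$$
with entries independent of each other and of $X$. Put $Y_{n_0}=X$, and obtain $Y_{r-1}$ by deleting entry $I_r$ of $Y_r$. Then $Y_r=X_{S_r}$ for a *mask* $S_r\subset[n_0]$ of size $r$. We write $\mu_{n,r}$ for the law of $S_r$ given $n_0=n$.

Read backwards, this is a Markov chain that starts from the empty sequence. At step $r$ it either stops or inserts a value at an index in $[r+1]$. Let $A_r^*(\cdot\mid y)$ be the law of that action and $P$ the law of the whole action sequence. An *insertion model* $Q$ replaces each $A_r^*$ by a kernel $Q_r$, and its output law is denoted $q$. The ELBO of $Q$ falls short of $\mathbb E\log p(X)$ by
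$$\operatorname{Gap}(Q)=\mathrm{KL}(P\|Q)=\sum_r\operatorname{Gap}_r(Q),\qquad 
\operatorname{Gap}_r(Q)=\mathbb E\big[\mathbf 1_{n_0\ge r}\,\mathrm{KL}\big(A_r^*(\cdot\mid Y_r)\,\|\,Q_r(\cdot\mid Y_r)\big)\big].$$

**Jump diffusions.** The forward process of [1] performs these deletions at the times of a clock $n_t$, whose rate $\lambda_t(n_t)$ does not depend on the component values. It also adds noise, so that its state is
$$\mathbf X_t=\big(n_t,\ \sqrt{\alpha_t}\,Y_{n_t}+\sqrt{1-\alpha_t}\,Z\big)\sim p_t,$$
with $Z$ standard normal. The time reversal [1, Proposition 1] uses the score $\nabla\log p_t$ between jumps. From a state $\mathbf X$ of length $r$, it inserts $v$ at index $i$ with intensity
$$\lambda_t(r+1)\,K(i\mid r+1)\,p_t(\operatorname{ins}(\mathbf X,v,i))/p_t(\mathbf X).\tag{1}$$
For a Markov backward model $Q$, we again write $\operatorname{Gap}(Q)$ for the ELBO shortfall, which is the KL divergence between the path laws.

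**Model size.** An insertion model has *size* at most $s$ if each $Q_r$ is sampled by its own randomized circuit of size at most $s$. Circuits may toss coins of rational bias. For real components, the circuit reads finite binary expansions. It either stops or outputs an index together with the mean and variance of a Gaussian for the new value. Because the circuit is randomized, this includes Gaussian mixture heads. Circuits may depend arbitrarily on $p$, so our lower bounds apply regardless of training data and training time. The entries of $K$ are rationals of $\operatorname{poly}(N)$ bits, and logarithms are natural.

**Assumptions.** Each lower bound uses one of the following.

**A1 (exponentially hard one-way functions).** There are $c_0>0$ and a polynomial-time map $F:\{0,1\}^k\to\{0,1\}^k$ such that, for large $k$ and uniform $w$, circuits of size $2^{c_0k}$ find a preimage of $F(w)$ with probability at most $2^{-c_0k}$.

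**A2 (short integer solutions).** Let $\mathfrak q\in[k^4,2k^4]$ be prime, and let $A$ be a uniform $k\times(k^2+k)$ matrix over $\mathbb Z_{\mathfrak q}$. Polynomial-size circuits find a nonzero integer vector $z$ with $Az\equiv0$ and $\|z\|_2\le12k^{5/2}$ only with probability $k^{-\omega(1)}$.

A2 holds if polynomial-size circuits cannot approximate the shortest independent vectors problem within a factor $\tilde O(k^3)$ on worst-case lattices of dimension $k$ [7, 8].

## 3 The Cost of Reversing Deletions

### 3.1 General Deletion Rules

We first say what it means for data to be easy when positions are known. A law $p$ on token sequences is *$s$-tractable* if circuits of size $s$ can do two things, given $n$, $S\subset[n]$ and $y$:

- compute $p(n,S,y)=\mathbb P(n_0=n,\ X_S=y)$;
- sample any further component $X_j$ conditionally on that event.

Such a law has exact efficient autoregressive models in every order.

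The *mask entropy* $H_\delta(K)$ is the least $H\ge0$ such that
$$\mu_{n,r}\big\{S:\mu_{n,r}(S)<e^{-H}\big\}\le\delta\qquad\text{for all }r\le n\le N.$$

**Theorem 1.** *Let $K$ be any deletion rule and let $N\ge2$.*

*(a) Let $\delta\le1/2$ be a power of $1/2$. Every $s$-tractable law has an insertion model of size $e^{H_\delta(K)}\operatorname{poly}(N,d,s,\log\frac1\delta)$ with*
$$\operatorname{Gap}\le N\delta\,\big(2+\log(2^{d+1}N/\delta)\big).$$

*(b) Assume A1. There are constants $c,C>0$, independent of $K$, with the following property. If $\delta\in(0,1)$ and $C\log(N/\delta)\le H<H_\delta(K)$, then there is a $\operatorname{poly}(N)$-tractable law, of fixed length and with $d=O(H)$, for which every insertion model of size at most $e^{cH}$ has*
$$\operatorname{Gap}\ge c\,\delta H.$$

Proofs are in Appendix A. Call a sequence of rules $K=K_N$ *safe* if, for every sequence of $\operatorname{poly}(N)$-tractable laws and every $a>0$, some polynomial-size insertion models have $\operatorname{Gap}\le N^{-a}$ for all large $N$.

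**Corollary 1.** *Assume A1. Then $K$ is safe if and only if $H_{N^{-a}}(K)=O(\log N)$ for every $a>0$.*

| Deleted component | $H_\delta(K)$ | Safe under A1 |
|---|---|---|
| At any deterministic index | $0$ | yes |
| First or last, at random | at most $\log(N/\delta)$ | yes |
| Uniformly random | $\log\binom N{\lfloor N/2\rfloor}$ | no |

The second rule uses fresh randomness at every step, but its masks are intervals. The relevant quantity is thus uncertainty about the surviving set, and uncertainty about the order of deletion is harmless by itself. For the uniform rule, Theorem 1(b) gives a gap of $\Omega(N)$ even for models of size $e^{\Omega(N)}$.

The lower bound uses two secret sharing schemes with the same threshold $r$. The first shares a secret $w$, and reconstruction needs the positions of the shares. The second shares $F(w)$ and needs no positions. A position-aware model learns $w$ and $F(w)$ at the same step. Without positions, the first set of shares acts as the seed of a universal hash applied to the unknown mask. The model then sees $F(w)$ and almost nothing else about $w$, so it must invert $F$ to continue.

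### 3.2 Gaussian Data

The preceding example builds a cryptographic function into the data. With uniform deletion, linear relations between scalar components are enough.

Fix $\kappa\in(0,1/2)$. For an integer $k\to\infty$, set
$$m=k^2,\quad B=m(2k-1),\quad L=k^{\lceil34/\kappa\rceil},\quad n=BL,\quad \tau=k^{-5},\quad\sigma=k^{-6}.$$
For $u\in\mathbb R^{k\times m}$, let $\mathsf T(u)\in\mathbb R^B$ list the following values for each column $j=1,\dots,m$ in turn:
$$u_{1j},\ \ \frac{u_{1j}+u_{2j}}{\sqrt2},\ \ u_{2j},\ \ \frac{u_{2j}+u_{3j}}{\sqrt2},\ \ \dots,\ \ u_{kj}.$$
Let $U$ have independent rows with law $\mathcal N\big(0,I_m-(1-\tau^2)\mathbf 1\mathbf 1^\top/m\big)$, so that its columns nearly sum to zero. Our datapoint consists of $B$ consecutive blocks of length $L$:
$$X_{b,l}=(-1)^{l-1}\,\mathsf T(U)_b+\sigma Z_{b,l},\qquad b\in[B],\ l\in[L],\tag{2}$$
where the $Z_{b,l}$ are independent standard normals. Its law $\gamma$ is a centered Gaussian on $\mathbb R^n$. Every coordinate has variance $1-o(1)$, and the covariance eigenvalues lie in $[1/n,n]$.

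We call a time $t=t(n)$ *informative* if
$$\mathbb P\big(n^{\kappa}/\alpha_t^2\le n_t\le n^{1-\kappa}\big)\to1.$$
At such a time most components are missing, but the survivors together carry signal. For example, [1] uses the clock $n_t=\max\{1,n-\operatorname{Poisson}(\int_0^t\lambda_s\,ds)\}$. If $\alpha_t\ge n^{-1/4}$ when this integral reaches $n-n^{3/4}$, then that time is informative with $\kappa=1/5$.

A backward model is *efficient from time $t$* if, for every $C$, a polynomial-size circuit samples $Q(\mathbf X_0\in\cdot\mid\mathbf X_t)$ with total variation error at most $n^{-C}$, averaged over $\mathbf X_t\sim p_t$. Real outputs are drawn from Gaussian heads as above. The intended example is a polynomial-size network run for polynomially many steps from a grid time $t$.

**Theorem 2.** *Assume A2. Take data $\gamma$, the uniform rule, and any schedule with an informative time $t$. Every Markov backward model $Q$ that is efficient from time $t$ satisfies*
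$$\mathbb E_{p_t}\,\mathrm{TV}\big(P(\mathbf X_0\in\cdot\mid\mathbf X_t),\,Q(\mathbf X_0\in\cdot\mid\mathbf X_t)\big)\to1
\qquad\text{and}\qquad \operatorname{Gap}(Q)/\log n\to\infty .$$

A sparse subsequence of an alternating block reveals its amplitude and nearly hides its starting sign. The intermediate entries of $\mathsf T(U)$ tie together the signs within a column. The state therefore reveals each column of $U$ up to one sign. Completing the state requires choosing these $m$ signs so that the columns nearly cancel, and this is a lattice problem. The hard instance lies in the sample, while $\gamma$ is fixed and public, so it cannot be solved in advance and stored in the weights.

### 3.3 Consequences for Training

An inaccurate time reversal does not by itself imply inaccurate samples. A model could ignore the forward process and generate from left to right. For insertion models, we show that the training objective excludes this escape.

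Call a sequence of laws $p$ a *trap* for $K$ if there is a polynomial $s_0$ such that the following hold for every polynomial $s\ge s_0$.

1. Some insertion model of size at most $s$ has $\mathrm{TV}(p,q)\to0$.
2. For every fixed $\epsilon\ge0$, every insertion model of size at most $s$ whose ELBO is within $\epsilon$ of the supremum over that class has
$$\mathrm{TV}(p,q)\ge e^{-\epsilon}-o(1).$$

In particular, if the optimization error tends to zero, the sampling error tends to one.

**Theorem 3.** *(a) Under A2, the Gaussian $\gamma$ is a trap for the uniform rule.*

*(b) Under A1, every rule with $H_{1-N^{-2}}(K)/\log N\to\infty$ has a $\operatorname{poly}(N)$-tractable trap.*

The cause is that the early steps are easy. Short subsequences of $\gamma$ are statistically close to those of a hidden Markov model, whose insertion kernels can be computed efficiently. A near-optimal model must therefore imitate the true process during these steps. In doing so it fixes the columns of $U$ up to sign. Valid completions of the resulting state typically exist, but the model cannot find one.

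### 3.4 Sampling the Indices in Advance

Given $\omega$ and $n_0$, every mask is determined. Moreover $\omega$ is independent of the datapoint, including its length. We may therefore draw $\omega$ first and supply it as an input during both training and sampling. For such a model the ELBO shortfall is $\operatorname{Gap}=\mathbb E_\omega\mathrm{KL}(P_\omega\|Q_\omega)$, where $P_\omega$ and $Q_\omega$ are the path laws given $\omega$.

Suppose that we have the length law $p(n)$ and position-aware conditionals $\hat p(x_j\mid x_S,n)$ that can be sampled and evaluated. They need not be exact or mutually consistent. Let $\hat p_{n,\omega}$ be the autoregressive law that fills positions in the order $S_1\subset S_2\subset\dots\subset S_n$.

> **Algorithm 1.** Draw $\omega$ and start with $y=\emptyset$. At step $r=0,1,\dots$:
>
> 1. Draw a provisional length $n\ge r$ with probability proportional to $p(n)$ times the likelihood of $y$ under the first $r$ factors of $\hat p_{n,\omega}$.
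> 2. If $n=r$, output $y$.
> 3. Otherwise draw a value from the next factor of $\hat p_{n,\omega}$, insert it at index $I_{r+1}$, and discard $n$.

**Proposition 1.** *For every deletion rule, Algorithm 1 uses $O(N^2)$ calls to $\hat p$ per step and has*
$$\operatorname{Gap}=\mathbb E_{n_0,\omega}\,\mathrm{KL}\big(p(\cdot\mid n_0)\,\|\,\hat p_{n_0,\omega}\big).$$
*With exact conditionals, its action sequence has law $P$. For a jump diffusion on nondegenerate Gaussian data of fixed length, the exact reversal given $\omega$ has an affine score, a jump rate independent of the component values, and a Gaussian insertion kernel with affine mean.*

Thus the trajectories that no efficient model can reproduce in Theorem 2 are generated by linear algebra once the future insertion indices are visible.

## 4 Related Work

Edit Flows [2], FlexMDM [3] and Variable Length Diffuse Everything [6] use auxiliary alignment variables to obtain tractable losses. Deletion-based language models are developed in [4, 5], and [4] uses the uniform rule studied here. Our results concern the cost of representing the optimum of a deletion-based objective. Proposition 1 combines the presampled orders of order-agnostic autoregressive models [9, 10] with the classical correspondence between insertion indices and permutations, which Zhang et al. [11] use for variational training.

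The closest complexity results are those of Arnon et al. [12]. They remove $k$ bits of private state from a sequential sampler at a cost of roughly $2^k$. Theorem 1(a) is an enumeration of the same kind, with the mask as the hidden state. Under cryptographic assumptions they also show that insertion can outperform every fixed order, and that some samplable laws have no efficient stateless insertion sampler. Our hard laws are different in that they have efficient position-aware samplers in every order, including a stateless left-to-right one. The prescribed deletion rule creates the difficulty, and Corollary 1 identifies the rules that do so.

Hard intermediate inference problems are known for masked diffusion [13] and diffusion posterior sampling [14], and are predicted in spin glass models [15]. Assuming an information-computation gap, Montanari and Vu [16] show that some near-optimal efficient denoisers sample incorrectly. They obtain failure of all near-optimal denoisers under additional conditions, including a Lipschitz bound. Theorem 3 needs no regularity condition and, for Gaussian data, rests on worst-case lattice hardness. It concerns insertion models and does not settle their question for continuous diffusions.

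Several tools are borrowed. Theorem 1(b) uses Shamir's secret sharing [17] and the collision argument behind the leftover hash lemma [18]. Reconstruction without share positions is the subject of anonymous secret sharing; see [19]. Vafa and Vaikuntanathan [20] proved lattice hardness of Gaussian vector balancing, and Lemma 2 follows a reduction sketched there. Bogdanov, Rosen and Vafa [21] showed that a planted balancing vector can be statistically undetectable. Lemma 4 combines a second moment calculation of this type, familiar from spiked covariance models [22], with an argument that obtains the random signs from deletions.

## 5 Discussion

Under A1, mask entropy determines whether an insertion model can always compete with a position-aware model. Under A2, uniform deletion is already too destructive for Gaussian data. Presampling the indices removes the obstruction for unconditional generation. It does not help with imputation from an externally supplied subsequence of unknown alignment, and the proof of Theorem 2 shows that no efficient method solves that task in general.

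The lower bounds are asymptotic worst-case statements with large polynomial parameters. They do not predict failure on a particular dataset. They also require ordered data: for exchangeable point clouds, $p(n,S,y)$ does not depend on which mask of a given size is used. Theorem 3 relies on inserted values being final. A diffusion or corrector might repair a bad state, and for such models we prove only Theorem 2. Whether every rule of high mask entropy has a Gaussian hard instance remains open.

# Appendix

Section A.1 fixes notation and gives a criterion for a trap. Section A.2 treats general deletion rules. Section A.3 proves three lemmas about the Gaussian example, which are used for Theorems 2 and 3 in Sections A.4 and A.5. Section A.6 analyzes presampled indices.

## A Proofs

### A.1 Notation and Setup

We write $S(j)$ for the $j$th smallest element of a mask $S$. For a fixed-length law $p$, we write $p^{(r)}$ for the law of $Y_r$. Our reductions need Gaussian variables only to polynomially many bits. These bits can be sampled with exponentially small error, which we omit.

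If an event has probabilities $\pi$ and $\pi'$ under two laws, data processing gives
$$\mathrm{KL}\ge\pi\log(1/\pi')-h(\pi),\tag{3}$$
where $h$ is the binary entropy.

Given a set $\mathcal V$ and a level $r$, let $\varphi_Q(y)$ be the probability that $Q$, started from $y\in\Sigma^r$, outputs an element of $\mathcal V$.

**Lemma 1.** *Let $p$ be a sequence of fixed-length laws. Suppose that some polynomial-size model has $\mathrm{TV}(p,q)\to0$ and that some polynomial-size model has finite gap. Suppose also that there are $r$ and $\mathcal V$, with $p(\mathcal V)\to1$, such that:*

*(i) some polynomial-size kernels $\hat Q_0,\dots,\hat Q_{r-1}$ have $\sum_{j<r}\operatorname{Gap}_j(\hat Q)\to0$;*

*(ii) every polynomial-size $Q$ has $\mathbb E\varphi_Q(Y_r)\to0$.*

*Then $p$ is a trap.*

*Proof.* Let $s_0$ bound the sizes of the two given models and of $\hat Q$. Let $Q$ be $\epsilon$-optimal at size $s\ge s_0$, so that its gap is finite. Replacing its first $r$ kernels by those of $\hat Q$ gives a model in the same class, with the same terms $\operatorname{Gap}_j$ for $j\ge r$. Hence
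$$\sum_{j<r}\operatorname{Gap}_j(Q)\le\epsilon+o(1).$$
Let $q^{(r)}$ be the law of the model's own state after $r$ steps, with an extra atom for early stopping. Data processing gives $\mathrm{KL}(p^{(r)}\|q^{(r)})\le\epsilon+o(1)$.

Put $\eta=(\mathbb E\varphi_Q(Y_r))^{1/2}\to0$ and $\mathcal D=\{y:\varphi_Q(y)\le\eta\}$. Markov's inequality gives $p^{(r)}(\mathcal D)\ge1-\eta$. By (3), $q^{(r)}(\mathcal D)\ge e^{-\epsilon}-o(1)$. Therefore
$$q(\mathcal V^c)\ge(1-\eta)\,q^{(r)}(\mathcal D)\ge e^{-\epsilon}-o(1),$$
whereas $p(\mathcal V^c)\to0$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

**Upper bound.** Put $H=H_\delta(K)$ and fix $r<N$. On $\{n_0\ge r\}$, define a hidden variable $W$ to be "stop" if $n_0=r$, and $(n_0,S_{r+1},I_{r+1})$ otherwise. Make a list containing "stop" and all triples $(n,S,i)$ with $\mu_{n,r+1}(S)\ge e^{-H}$. The list has at most $1+N^2e^H$ entries, and
$$\mathbb P(n_0\ge r,\ W\text{ is not listed})\le\delta.$$

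The joint probability of $Y_r=y$ and $W=(n,S,i)$ is
$$\mu_{n,r+1}(S)\,K(i\mid r+1)\,p\big(n,S\setminus\{S(i)\},y\big).$$
For "stop" it is $p(r,[r],y)$. Hardwire the list and its mask probabilities into the circuit. Draw a listed $W$ in proportion to these weights. Then stop, or sample $X_{S(i)}$ from its conditional law and insert it at $i$. This samples the true action conditioned on $Y_r=y$ and on $W$ being listed.

Let $Q_r$ do this with probability $1-\delta$. Otherwise, or if all the weights vanish, let it choose uniformly among the $M\le2^{d+1}N$ possible actions. If $\pi(y)$ is the posterior probability that $W$ is listed, convexity gives
$$\mathrm{KL}\big(A_r^*(\cdot\mid y)\|Q_r(\cdot\mid y)\big)\le\pi(y)\log\frac1{1-\delta}+(1-\pi(y))\log\frac M\delta .$$
Thus $\operatorname{Gap}_r\le2\delta+\delta\log(M/\delta)$. At $r=N$ the model stops. Summing over $r$ proves (a).

**The hard law.** Since $H<H_\delta(K)$, there are $1\le r<n\le N$ for which the event
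$$E=\{\mu_{n,r}(S_r)<e^{-H}\}$$
has probability greater than $\delta$. Take $C\ge4$. Conditionally on $E$, every mask has probability at most $e^{-H}/\delta\le e^{-3H/4}$. There are at most $2^N$ masks, so $H\le N$.

Set $k=\lfloor H/4\rfloor$. Take a binary field $\mathbb F$ with $|\mathbb F|>e^H+1$ and $\log|\mathbb F|=O(H)$. Fix distinct nonzero $a_1,\dots,a_n\in\mathbb F$, and nonzero multipliers $\beta_1,\dots,\beta_n$ to be chosen below. We embed $k$-bit strings in $\mathbb F$ by padding. Draw:

- a uniform polynomial $f$ of degree less than $r$, and let $w$ be the first $k$ bits of $f(0)$;
- a uniform polynomial $g$ of degree less than $r$ subject to $g(0)=F(w)$;
- independently, a uniform tuple $z_1,\dots,z_n$ of distinct nonzero field elements.

Let $p$ be the law of the sequence
$$X_i=\big(\beta_if(a_i),\ z_i,\ g(z_i)\big),\qquad i\in[n].$$

**Tractability.** If $|S|<r$, interpolation shows that $X_S$ is independent of $w$ and is uniform among tuples with distinct nonzero middle entries. If $|S|\ge r$, the tuple $X_S$ determines $f$ and $g$. It is uniform among the tuples that, in addition, satisfy the two degree constraints and $g(0)=F(w)$. There are $|\mathbb F|^{2r-1}$ such tuples for each choice of the middle entries. In both cases $p(n,S,y)$ is computable in polynomial time.

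To sample conditionally, draw $f$ uniformly subject to its observed values. Then draw $g$ uniformly subject to its observed values and to $g(0)=F(w)$. Finally draw the remaining $z_i$. All of this is linear algebra and one evaluation of $F$.

**Hiding the secret.** Write $S=S_r$, and let $u\in\mathbb F^r$ collect the first entries of the components of $Y_r$. This vector is uniform and independent of $S$. Lagrange interpolation gives
$$f(0)=\langle\Lambda(S),u\rangle,\qquad \Lambda_j(S)=\frac1{\beta_{S(j)}}\prod_{l\ne j}\frac{a_{S(l)}}{a_{S(l)}-a_{S(j)}}.$$

If $S\ne S'$, then $S(j)\ne S'(j)$ for some $j$. For independent uniform nonzero multipliers, $\Lambda_j(S)=\Lambda_j(S')$ then has probability $1/(|\mathbb F|-1)\le e^{-H}$. By averaging, we can fix the multipliers so that two independent masks, each conditioned on $E$, satisfy
$$\mathbb P\big(\Lambda(S)=\Lambda(S')\big)\le2e^{-3H/4}.$$

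When $\Lambda(S)\ne\Lambda(S')$, the element $\langle\Lambda(S)-\Lambda(S'),u\rangle$ is uniform. The secrets $w,w'$ obtained from the two masks and the same $u$ then agree with probability $2^{-k}$. Consequently
$$\chi^2\big(\operatorname{Law}(u,w\mid E)\,\|\,\text{uniform}\big)=2^k\,\mathbb P(w=w')-1\le2^{k+1}e^{-3H/4}\le2e^{-H/2}.\tag{4}$$

Given $(u,w,S)$, the remaining entries of $Y_r$ have a law that depends only on $F(w)$. Let $\nu$ be the law of $Y_r$ that results when $(u,w)$ is replaced by a uniform pair. Then (4) gives
$$\mathrm{TV}\big(\operatorname{Law}(Y_r\mid E),\nu\big)\le e^{-H/4}.$$

**Inverting $F$.** Let $\mathcal V=\operatorname{supp}p$, and let $Q$ have size at most $e^{cH}$. Given a challenge $F(w)$, we can sample $y\sim\nu$ without knowing $w$. Run $Q$ from $y$.

Suppose that the output lies in $\mathcal V$, with polynomials $f',g'$ and secret $w'$. It contains $y$ as a subsequence, so $g'$ agrees at $r$ distinct points with the polynomial $g$ that we sampled. Hence $g'=g$ and $F(w')=F(w)$. We recover $w'$ by interpolating $f'$ from the complete output.

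This inverter has size $e^{cH}\operatorname{poly}(N)$. Since $H\ge C\log N$, the size is at most $2^{c_0k}$ when $c$ is small and $C$ is large. A1 therefore yields
$$\mathbb E[\varphi_Q(Y_r)\mid E]\le2^{-c_0k}+e^{-H/4}.\tag{5}$$
The true process always ends in $\mathcal V$. The chain rule, (3) and Jensen's inequality give
$$\operatorname{Gap}(Q)\ge\mathbb E[-\log\varphi_Q(Y_r)]\ge-\delta\log\big(2^{-c_0k}+e^{-H/4}\big)\ge c\,\delta H,$$
after decreasing $c$ if necessary. This proves (b). ∎

**Proof of Corollary 1.** If the entropy condition holds, apply (a) with a sufficiently small inverse-polynomial $\delta$. If it fails, then $H_{N^{-a}}(K)/\log N\to\infty$ along a subsequence, for some $a>0$. Along that subsequence apply (b) with $\delta=N^{-a}$ and $H=H_\delta(K)/2$. The size $e^{cH}$ exceeds every polynomial, and $c\delta H>N^{-a}$ eventually. So $K$ is not safe. ∎

### A.3 Three Lemmas for the Gaussian Example

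Let $G\in\mathbb R^{k\times m}$ have independent standard normal entries. Let $\gamma_\circ$ be the law in (2) with $G$ in place of $U$.

Let $\mathcal V$ be the set of $x\in\mathbb R^n$ for which some $u\in\mathbb R^{k\times m}$ satisfies
$$\|u\mathbf 1\|_\infty\le k^{-3},\qquad |x_{b,l}-(-1)^{l-1}\mathsf T(u)_b|\le\tau\quad\text{for all }b,l.\tag{6}$$
Each row sum of $U$ has standard deviation $k^{-4}$, and $\tau=k\sigma$. Hence
$$\gamma(\mathcal V)\ge1-2(n+k)e^{-k^2/2}\to1.$$

Call $G$ *generic* if $|G_{ij}|>10\tau$ for all $i,j$ and
$$\big||\mathsf T(G)_b|-|\mathsf T(G)_{b+1}|\big|>10\tau\qquad\text{for all }b<B.$$
Consecutive entries of $\mathsf T(G)$ are standard normals with correlation $0$ or $1/\sqrt2$. Their sum and difference therefore have variance bounded below. Since $\big||a|-|a'|\big|=\min(|a-a'|,|a+a'|)$, a union bound shows that $G$ is generic with probability $1-O(B\tau)=1-O(k^{-2})$.

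**Lemma 2.** *Under A2, a polynomial-size circuit given $G$ finds $\zeta\in\{\pm1\}^m$ with $\|G\zeta\|_\infty\le5k^{-3}$ only with probability $k^{-\omega(1)}$.*

*Proof.* Write an instance of A2 as $[A_1\mid A_2]$ with $A_2$ square. With probability at least $1/2$ the matrix $A_2$ is invertible, and then $A'=A_2^{-1}A_1$ is uniform. Represent its entries in $\{0,\dots,\mathfrak q-1\}$, and let $D$ have independent uniform entries in $[0,1)$. Sample $G$ entrywise from the standard normal law conditioned on
$$kG\equiv(A'+D)/\mathfrak q\pmod 1.$$
Each entry is a one-dimensional discrete Gaussian, so this is efficient.

By Poisson summation, the law of $k\,\mathcal N(0,1)$ modulo one has density $1+2\sum_{j\ge1}e^{-2\pi^2k^2j^2}\cos(2\pi jx)$. The sampled matrix is therefore within $km\,e^{-k^2}$ of a standard Gaussian matrix in total variation.

Given a successful $\zeta$, put $v=\mathfrak qkG\zeta-D\zeta$. This is an integer vector with $v\equiv A'\zeta\pmod{\mathfrak q}$ and $\|v\|_\infty\le10k^2+m=11k^2$. Thus $(\zeta,-v)$ is a nonzero solution of the instance, of norm at most $12k^{5/2}$. ∎

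Say that $x$ *matches* $G$ if $x\in\mathcal V$ and $\big||x_{b,1}|-|\mathsf T(G)_b|\big|\le3\tau$ for every $b$.

**Lemma 3.** *Under A2, a polynomial-size circuit given $G$ outputs an $x$ such that $G$ is generic and $x$ matches $G$ only with probability $k^{-\omega(1)}$.*

*Proof.* Suppose that both properties hold, and take $u$ as in (6). Then $\big||\mathsf T(u)_b|-|\mathsf T(G)_b|\big|\le4\tau$ for all $b$. With $\zeta_{ij}=\operatorname{sign}(u_{ij}G_{ij})$, this gives
$$|u_{ij}-\zeta_{ij}G_{ij}|\le4\tau.$$

Suppose that $\zeta_{ij}\ne\zeta_{i+1,j}$. Then $|u_{ij}+u_{i+1,j}|$ is within $8\tau$ of $|G_{ij}-G_{i+1,j}|$. The intermediate entry of $\mathsf T$ shows that it is also within $4\sqrt2\,\tau$ of $|G_{ij}+G_{i+1,j}|$. These last two quantities differ by $2\min(|G_{ij}|,|G_{i+1,j}|)>20\tau$, a contradiction.

So $\zeta_{ij}=\zeta_j$ does not depend on $i$, and
$$\|G\zeta\|_\infty\le\|u\mathbf 1\|_\infty+4m\tau\le5k^{-3}.$$
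Finally, $|u_{1j}|>6\tau$, so the sign of $u_{1j}$ is the sign of the first entry of the corresponding block of $x$. We can thus compute $\zeta$ from $(x,G)$, and Lemma 2 applies. ∎

Let $\hat G$ be obtained by rounding each entry of $G$ to the nearest point of $(\sigma/n)\mathbb Z\cap[-k,k]$. Let $\hat\gamma$ be the law in (2) with $\hat G$ in place of $U$.

**Lemma 4.** *For the uniform rule, uniformly in $r\le n/k^3$,*
$$\mathrm{KL}(\gamma^{(r)}\|\gamma_\circ^{(r)})=O\Big(\frac{\log k}k\Big),\qquad \mathrm{KL}(\gamma^{(r)}\|\hat\gamma^{(r)})=O\Big(\frac{\log k}k\Big).$$

*Proof.* **Deletions supply random signs.** Let $R_b\subset[L]$ be the set of surviving positions in block $b$. Pair every nonempty $R$ that has an odd minimum and does not contain $L$ with its shift $R+1$. Every set with an even minimum occurs in exactly one pair. The unpaired nonempty sets have an odd minimum and contain $L$. Call a block *pinned* if $R_b$ is such a set.

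Let $\mathcal O$ record, for each block, the pair containing $R_b$, or $R_b$ itself if it is unpaired. The mask is uniform among sets of size $r$, and paired sets have equal size. Given $\mathcal O$, the choices within pairs are therefore independent and uniform.

A shift by one negates the noiseless entries of a block. Hence, given $\mathcal O$ and $U$, the subsequence has law $\Psi_{\mathcal O}(U)$, where $\Psi_{\mathcal O}(u)$ is the law of the concatenation over $b$ of
$$\big(\xi_b(-1)^{l-1}\mathsf T(u)_b+\sigma Z_{b,l}\big)_{l\in R_b^\circ}.$$
Here $R_b^\circ$ is the representative with odd minimum, or the empty set. We set $\xi_b=1$ for pinned blocks, and the other $\xi_b$ are independent uniform signs. The same channel, applied to $G$ or $\hat G$, gives the conditional laws under $\gamma_\circ$ and $\hat\gamma$.

Call a column *free* if none of its $2k-1$ blocks is pinned. Let $f$ be the fraction of columns that are not free. A pinned block retains its last position, so
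$$\mathbb Ef^2\le\mathbb Ef\le2kr/n\le2/k^2.$$
Let $\zeta_j$ be independent uniform signs on the free columns, and let $\zeta_j=1$ on the others. Multiplying the signs $\xi_b$ of column $j$ by $\zeta_j$ does not change their joint law. We may thus replace the input $U$ by $\tilde U=U\operatorname{diag}(\zeta)$. It remains to compare $\tilde U$ with $G$, given $\mathcal O$.

**Second moment.** Put $\theta=1-\tau^2$. Given $\zeta$, the rows of $\tilde U$ are independent with covariance $\Gamma_\zeta=I-\theta\zeta\zeta^\top/m$. Let $\ell_\zeta$ be the likelihood ratio of one such row against $\mathcal N(0,I)$. Gaussian integration gives
$$\mathbb E_{\mathcal N(0,I)}[\ell_\zeta\ell_{\zeta'}]=\det\big(I-(\Gamma_\zeta-I)(\Gamma_{\zeta'}-I)\big)^{-1/2}=(1-\theta^2\rho^2)^{-1/2},$$
where $\rho=\langle\zeta,\zeta'\rangle/m$. Convexity and $1-\theta^2\ge\tau^2$ imply $-\log(1-\theta^2\rho^2)\le2\rho^2\log(1/\tau)$. With $a=k\log(1/\tau)=5k\log k$ and independent copies $\zeta,\zeta'$, we obtain
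$$1+\chi^2\big(\operatorname{Law}(\tilde U\mid\mathcal O)\,\|\operatorname{Law}(G)\big)\le\mathbb E[e^{a\rho^2}\mid\mathcal O].$$

Now $\rho=f+\rho_0$, where $m\rho_0$ is a sum of at most $m$ independent uniform signs. For an independent standard normal $Z$ and large $k$,
$$\mathbb Ee^{2a\rho_0^2}=\mathbb Ee^{2\sqrt a\,Z\rho_0}\le\mathbb Ee^{2aZ^2/m}=(1-4a/m)^{-1/2}.$$
Using $\rho^2\le2f^2+2\rho_0^2$ and $\mathrm{KL}\le\log(1+\chi^2)$, we conclude that
$$\mathbb E_{\mathcal O}\,\mathrm{KL}\big(\operatorname{Law}(\tilde U\mid\mathcal O)\|\operatorname{Law}(G)\big)\le2a\,\mathbb Ef^2-\tfrac12\log(1-4a/m)=O\Big(\frac{\log k}k\Big).\tag{7}$$
Data processing proves the first claim.

**Rounding.** Write $\hat u$ for the rounding of a matrix $u$. Conditioning on the signs $\xi_b$ gives
$$\mathrm{KL}\big(\Psi_{\mathcal O}(u)\|\Psi_{\mathcal O}(\hat u)\big)\le\frac1{2\sigma^2}\sum_b|R_b^\circ|\,\mathsf T(u-\hat u)_b^2.$$
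Given $\mathcal O$, each entry of $\tilde U$ is a centered Gaussian of variance at most one. Its mean squared rounding error is therefore at most $2\sigma^2/n^2$ for large $k$. At $u=\tilde U$, the expectation of the right-hand side is then at most $2/n$. By the chain rule, adding this to (7) bounds $\mathrm{KL}(\gamma^{(r)}\|\hat\gamma^{(r)})$. ∎

### A.4 Proof of Theorem 2

**The noisy state determines the amplitudes.** Let $V=\mathsf T(U)$ or $V=\mathsf T(G)$. In both cases $\mathbb EV_b^2\le1$, and $V$ is independent of the mask and the noise. Condition on $n_t=r$ with $\alpha_t^2r\ge n^\kappa$. After division by $\sqrt{\alpha_t}$, the entries of the state are
$$W_i=\pm V_{b(i)}+\varsigma Z_i,\qquad \varsigma^2=\sigma^2+\frac{1-\alpha_t}{\alpha_t}\le\frac1{\alpha_t},$$
where $b(i)$ is the block that entry $i$ came from. Define
$$J_b=\{i:(b-1)r/B<i\le br/B\},\qquad M_b=\frac Br\sum_{i\in J_b}(W_i^2-\varsigma^2),\qquad \hat v_b=\sqrt{\max(M_b,0)}.$$
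Then
$$\frac rB(M_b-V_b^2)=\sum_{i\in J_b}(V_{b(i)}^2-V_b^2)+\Big(|J_b|-\frac rB\Big)V_b^2+\sum_{i\in J_b}\big(\pm2\varsigma V_{b(i)}Z_i+\varsigma^2(Z_i^2-1)\big).$$

The number of survivors in the first $b$ blocks is hypergeometric, with mean $br/B$ and variance at most $r$. So the expected number of $i\in J_b$ with $b(i)\ne b$ is at most $2\sqrt r+2\le4\sqrt r$. The first term therefore has expected absolute value at most $8\sqrt r$. The second has expected absolute value at most $1$. The third is a sum of uncorrelated centered variables, of total variance at most $6r/\alpha_t^2$. Hence
$$\mathbb E|M_b-V_b^2|\le\frac{12B}{\alpha_t\sqrt r}\le12Bk^{-17}.$$
Since $\big|\hat v_b-|V_b|\big|\le|M_b-V_b^2|^{1/2}$, Markov's inequality and a union bound give
$$\mathbb P\Big(\max_b\big|\hat v_b-|V_b|\big|>\tau\Big)\le12B^2k^{-17}\tau^{-2}\le48/k.\tag{8}$$

**A test that the true reversal passes.** Let $\mathcal E$ be the set of pairs $(\mathbf X_t,x)$ such that $x\in\mathcal V$ and $\big||x_{b,1}|-\hat v_b\big|\le2\tau$ for all $b$. By (8) and the Gaussian tail bound following (6), the true pair $(\mathbf X_t,X)$ lies in $\mathcal E$ with probability $1-o(1)$.

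**Efficient models fail the test.** Fix $C$ and take a circuit that simulates $Q$ from time $t$ with error at most $n^{-C}$. Let $\psi(\mathbf X_t)$ be the probability that its output $x$ satisfies $(\mathbf X_t,x)\in\mathcal E$.

First take data $\gamma_\circ$. Given $G$, we can sample $\mathbf X_t$ efficiently, with $\alpha_t$ and the law of $n_t$ hardwired. Let $\mathcal G$ be the event that $G$ is generic and $\max_b\big|\hat v_b-|\mathsf T(G)_b|\big|\le\tau$. It has probability $1-o(1)$. On $\mathcal G$, any output that passes the test matches $G$. Lemma 3 gives $\mathbb E_\circ[\psi\mathbf 1_{\mathcal G}]=k^{-\omega(1)}$. Since $n$ is polynomial in $k$,
$$\mathbb P_\circ(\psi>n^{-C})\to0.$$

With probability $1-o(1)$ we have $n_t\le n^{1-\kappa}\le n/k^3$. Lemma 4, Pinsker's inequality and data processing show that the laws of $\mathbf X_t$ under $\gamma$ and $\gamma_\circ$ are at total variation distance $o(1)$. So $\mathbb P(\psi>n^{-C})\to0$ under $\gamma$ as well.

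The event $\mathcal E\cap\{\psi\le n^{-C}\}$ thus has probability $1-o(1)$ under the true joint law. It has probability at most $2n^{-C}$ when $\mathbf X_t\sim p_t$ is completed by $Q$. The two joint laws have the same first marginal, which proves the total variation claim. The chain rule and (3) give
$$\operatorname{Gap}(Q)\ge(1-o(1))\,C\log n-O(1).$$
As $C$ was arbitrary, the second claim follows. ∎

### A.5 Proof of Theorem 3

We verify the hypotheses of Lemma 1 in both cases.

**The Gaussian: basic models.** Appending components from their Gaussian conditionals samples $\gamma$. The conditional variances are at least $\sigma^2$, so polynomial precision gives vanishing total variation error. The model that inserts $n$ standard normals at uniform indices has the finite gap $\mathrm{KL}(\gamma\|\mathcal N(0,I))$. Take $r=\lfloor n/k^3\rfloor$ and $\mathcal V$ as in (6).

**The Gaussian: condition (i).** Let $\hat Q_j$ be the exact insertion kernels of $\hat\gamma$. Given $Y_r$, the lower levels have the same law under $\gamma$ and $\hat\gamma$. Lemma 4 therefore gives
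$$\sum_{j<r}\operatorname{Gap}_j(\hat Q)=\mathrm{KL}(\gamma^{(r)}\|\hat\gamma^{(r)})\to0.$$

To implement these kernels, let $\bar X\in\mathbb R^n$ be the noiseless sequence $\bar X_{b,l}=(-1)^{l-1}\mathsf T(\hat G)_b$. Its entries take polynomially many values, all of magnitude at most $2k$. The kernel $\hat Q_j(\cdot\mid y)$ chooses a pair $(i,v)$ and inserts a draw from $\mathcal N(v,\sigma^2)$ at index $i$. By Bayes' rule, the weight of $(i,v)$ is
$$\sum_{|S|=j+1}\mathbb E\Big[\mathbf 1\{\bar X_{S(i)}=v\}\prod_{l=1}^j\exp\Big(\frac{y_l\bar X_{S'(l)}-\bar X_{S'(l)}^2/2}{\sigma^2}\Big)\Big],\qquad S'=S\setminus\{S(i)\}.$$

Attach to each position the one or two entries of $\hat G$ on which it depends. Because the entries of $\hat G$ are independent, these labels form a Markov chain along the sequence, with polynomially many states. Each weight is therefore computed by a forward recursion over the position, the number of selected positions so far, and the label. At each position the recursion either skips it or selects it and multiplies by the corresponding factor.

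For finite precision, clip the entries of $y$ to $[-n,n]$ and round them to accuracy $2^{-n}$. The logarithm of each nonzero normalized weight is $4k/\sigma^2$-Lipschitz in $\|y\|_1$. Under $\gamma$, this operation thus changes the expected log loss by an exponentially small amount. The recursion uses only sums and products of nonnegative numbers, so polynomially many bits give relative error $2^{-n}$ in every weight. Rounding the means $v$ to accuracy $2^{-n}$ also changes the expected log loss by an exponentially small amount. This proves (i).

**The Gaussian: condition (ii).** Draw $Y_r$ from $\gamma_\circ^{(r)}$. With probability $1-o(1)$, the following all hold:

- $G$ is generic;
- every $|\sigma Z_{b,l}|$ is at most $\tau$;
- every block has a survivor, which fails with probability at most $Be^{-r/B}$.

On this event choose one survivor $y_b$ from each block. Then $|y_b|$ is within $\tau$ of $|\mathsf T(G)_b|$, and consecutive values $|y_b|$ differ by more than $8\tau$.

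Suppose that the model completes $Y_r$ to some $x\in\mathcal V$. Two entries in one block of $x$ have magnitudes within $2\tau$ of each other. The entries $y_1,\dots,y_B$ must therefore lie in strictly increasing blocks of $x$. There are only $B$ blocks, so $y_b$ lies in block $b$. It follows that $\big||x_{b,1}|-|\mathsf T(G)_b|\big|\le3\tau$, that is, $x$ matches $G$.

By Lemma 3, $\mathbb E_\circ\varphi_Q(Y_r)\to0$ for every polynomial-size $Q$. Lemma 4 and Pinsker's inequality transfer this to $\gamma$. Lemma 1 now proves (a).

**General rules.** Use the law of Section A.2 with $\delta=1-N^{-2}$ and $H=H_\delta(K)/2$, so that $H/\log N\to\infty$. Tractability gives an exact left-to-right sampler, and uniformly random actions give a finite gap. Condition (ii) follows from (5) and $\mathbb P(E^c)\le N^{-2}$.

For condition (i), note that $u$ remains uniform conditionally on $E^c$. The law of $(u,w)$ given $E^c$ is therefore within $k\log2$ of uniform in KL divergence. Convexity and (4) give
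$$\mathrm{KL}(p^{(r)}\|\nu)\le2e^{-H/2}+N^{-2}k\log2\to0.$$

Let $\hat Q$ consist of the exact insertion kernels of $\nu$, so that $\sum_{j<r}\operatorname{Gap}_j(\hat Q)=\mathrm{KL}(p^{(r)}\|\nu)$. The law $\nu$ is exchangeable. Hence $\hat Q_j$ draws its index from $K(\cdot\mid j+1)$, and draws its value from the conditional law of one further component. For $j<r-1$, that component is uniform subject to having a new nonzero middle entry. For $j=r-1$, its first two entries are drawn in the same way. Its last entry is obtained by drawing a uniform $w$ and interpolating $g$ through $(0,F(w))$ and the $r-1$ existing shares. These kernels have polynomial size, and Lemma 1 proves (b). ∎

### A.6 Proof of Proposition 1

Fix $\omega$. An action sequence is then a list of inserted values followed by "stop", and such lists correspond bijectively to datapoints $(n_0,X)$. The current state and $I_1,\dots,I_r$ determine the order in which its values were inserted.

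Consider the law $p(n)\hat p_{n,\omega}(x)$ on datapoints. Step 1 of Algorithm 1 samples its posterior over $n$ given the actions so far. Steps 2 and 3 sample the next action given $n$ and those actions. The algorithm therefore samples the successive conditionals of this law, and
$$\mathrm{KL}(P_\omega\|Q_\omega)=\sum_np(n)\,\mathrm{KL}\big(p(\cdot\mid n)\|\hat p_{n,\omega}\big).$$
Averaging over $\omega$ gives the stated gap. With exact conditionals $Q_\omega=P_\omega$ for every $\omega$, so the action sequence has law $P$. Each step evaluates at most $N$ factors for each of at most $N$ lengths.

Finally, let the data be $\mathcal N(\bar x,\Gamma)$ with fixed length. Given $\omega$, the forward process is a jump diffusion with a deterministic deletion rule, and
$$p_t(r,x\mid\omega)=\mathbb P(n_t=r)\;\mathcal N\big(x;\ \sqrt{\alpha_t}\,\bar x_{S_r},\ \alpha_t\Gamma_{S_r,S_r}+(1-\alpha_t)I\big).$$
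Its score is affine. Substituting this density into (1) gives the total jump rate $\lambda_t(r+1)\,\mathbb P(n_t=r+1)/\mathbb P(n_t=r)$. The insertion occurs at index $I_{r+1}$, and its value follows the conditional law of one coordinate of a Gaussian vector given the others. That law is Gaussian with affine mean. ∎
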